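\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Bidding Clubs in First-Price Auctions:\\ A Short Proof of the Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Leyton-Brown, Shoham and Tennenholtz that joining a bidding club and reporting truthfully is a Bayes-Nash equilibrium of their protocol for first-price auctions. The model is theirs: risk-neutral agents have independent private valuations from one continuous distribution, club sizes are independent and identically distributed, and membership is binding. We use the equilibrium bid formula as corrected in their 2008 revision with Bhat, since the theorem fails with the formula printed in 2002. The proof bounds every deviation by one number, the agent's expected utility in a second-price auction. It needs no auxiliary mechanism, no earlier equilibrium theorem and no monotonicity assumption on bids. The comparison of bids that the revision proves in a technical appendix follows from a single identity.
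\end{abstract}

\section{Introduction}

A bidding club collects reports from its members and sends only the member with the highest report to an auction. Outsiders then see fewer competitors, and in a first-price auction they lower their bids. A member might try to exploit this, either by misreporting or by refusing to join and bidding alone. The main theorem of \cite{LST} says that, under a suitable protocol, neither attempt pays, even when several clubs may be present and every agent knows this. In this paper we derive that theorem directly from the definition of the bid function.

\subsection{Related Work}

\subsubsection{Collusion in Second-Price Auctions}

Rings that select a representative in a pre-auction were analyzed in \cite{GM}, and for heterogeneous bidders in \cite{MZ}. In that setting truthful bidding is dominant for outsiders, so their bids need not respond to the ring.

\subsubsection{Collusion in First-Price Auctions}

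Cartels that contain every bidder are the main subject of \cite{MM92}. A single, commonly known cartel facing outsiders is studied in \cite{MarshallMarx}. The bidding club model builds instead on auctions with a stochastic number of bidders \cite{MM87,HKL}.

We know of two earlier proofs of the bidding club theorem. The original, Theorem 1 of \cite{LST}, imports the equilibrium of \cite{HKL}. It transfers that equilibrium to a one-stage direct mechanism by a lemma on auctions with asymmetric payment rules, and then treats participation by comparison with a further hypothetical auction. It also assumes that equilibrium bids rise whenever the number of bidders rises in the sense of stochastic dominance.

The revision \cite{LTBS} corrects the bid formula and observes that stochastic dominance is not enough to order bids. It replaces the assumption by a lemma on convolutions (its Lemma 2.5), whose proof it calls ``long and quite technical'' and places in an appendix. It retains the imported equilibrium (Proposition 2.3) and the auxiliary mechanisms (Definitions 2.6 and 2.7 and Lemma 2.8). Our comparison with the revision rests on the account of these ingredients in its section 2.

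\subsubsection{Other Work Behind the Proof}

Our tools are classical. Writing a first-price bid as a conditional expectation is standard \cite{Krishna}, and inequality (\ref{key}) below is the argument of \cite{Vickrey} for truthfulness. Turning a utility bound into a bound on the distribution of the competing bid is familiar from work on the price of anarchy, e.g., \cite{HHT}. Lemma \ref{compare} is an instance of the fact that the reversed hazard rate order ranks means conditioned on lower tails \cite{SS}; its identity extends the one used for a fixed number of bidders in Proposition 2.2 of \cite{LTBS}. The insight that a refusal to join raises the other agents' bids is due to \cite{LST}. We contribute the short route from these ideas to the theorem.

\subsection{Distinguishing Features of our Proof}

\begin{enumerate}
\item One inequality handles misreports, refusals to join and deviations by singletons. The proof stays inside the actual game.
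\item Bids are compared by one identity, because convolving distributions of the number of bidders multiplies the distribution functions of the highest valuation.
\item We never differentiate or invert a bid function. Hence we need no density, no bound on valuations or club sizes, and no particular tie-breaking rule.
\end{enumerate}

\subsection{The Proof at a Glance}

Let $Y$ be the highest valuation among the rivals of an agent with valuation $v$. Following the protocol earns him $\E[(v-Y)^+]$. A false report $x$ earns him the expectation of $v-Y$ over the event $Y\le x$, which is no larger. If he bids alone, then beating a rival with valuation $x$ costs at least what the protocol would have charged him for the report $x$, so the same bound applies.

\subsection{Overview}

Section \ref{model} gives the model and section \ref{fpa} defines the bid function. Section \ref{clubs} contains the lemma, the protocol and the theorem. Section \ref{discussion} explains two discrepancies in the 2002 text.

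\section{Auction Model}\label{model}

\subsection{The Economic Environment}

One good is for sale. Nature draws a number $n\ge2$ of groups, and then draws their sizes independently from a distribution $\gamma$ on $\{1,2,\dots\}$. A group of size one is a \emph{singleton}. A larger group is a \emph{bidding club}, whose members are invited by a non-strategic coordinator. Valuations are non-negative and are drawn from a continuous distribution function $F$, independently of each other and of the groups. Agents are risk-neutral: the winner's utility is his valuation minus his total payment, and losers get zero.

An agent's type $(v,k)$ consists of his valuation and the size of his group. Given his type and $n$, he regards the total number of agents as
\[
k+K_1+\dots+K_{n-1},
\]
where the $K_j$ are independent with distribution $\gamma$. We denote the distribution of this sum by $P^{n,k}$.

\subsection{The Auction Mechanism}

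The main auction is a first-price auction with \emph{participation revelation}. Bidders register, the number $m$ of registrants is announced, and each registrant submits one non-negative bid. A highest bidder wins and pays his bid. All ties, here and within clubs, may be broken arbitrarily.

Before registration, each invited agent privately either accepts and reports a valuation, or declines. Accepting is binding: the coordinator then controls his registration and his bid. Singletons and agents who decline may register and bid as they like, or abstain. A strategy profile is a Bayes-Nash equilibrium if no type of any agent can raise his expected utility by a unilateral deviation.

\section{First-Price Auctions}\label{fpa}

Let the number of agents $N\ge2$ have distribution $P=(p_j)$, and let $Y$ be the highest of $N-1$ independent valuations. Its distribution function is
\[
G_P(x)=\sum_{j\ge2}p_jF(x)^{j-1},
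\]
a continuous, strictly increasing function of $F(x)$. Define
\begin{equation}\label{bid}
b^e(v,P)=\E[\,Y\mid Y\le v\,]=v-\int_0^v\frac{G_P(u)}{G_P(v)}\,du
\end{equation}
when $F(v)>0$, and put $b^e(v,P)=v$ when $F(v)=0$. This is the symmetric equilibrium bid for a stochastic number of bidders (see section \ref{formula}), but we use only its definition.

Write $b=b^e(\cdot,P)$ and $G=G_P$. The definition has two immediate consequences. First,
\begin{equation}\label{mono}
F(x)<F(y)\quad\Longrightarrow\quad b(x)<b(y),
\end{equation}
because $b(y)$ is an average of $b(x)\le x$ and $\E[Y\mid x<Y\le y]>x$, with positive weight on the latter. Second, for all $v,x\ge0$,
\begin{equation}\label{key}
\bigl(v-b(x)\bigr)G(x)=\E\bigl[(v-Y)\mathbf 1_{\{Y\le x\}}\bigr]\le\E\bigl[(v-Y)^+\bigr],
\end{equation}
with equality at $x=v$.

\section{Bidding Clubs for First-Price Auctions}\label{clubs}

\subsection{A Technical Lemma}

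Adding an independent random number of bidders raises the bid. We write $*$ for convolution.

\begin{lemma}\label{compare}
If $Q=(q_j)$ is a distribution on $\{0,1,\dots\}$, then $b^e(v,P*Q)\ge b^e(v,P)$. The inequality is strict if $q_0<1$ and $F(v)>0$.
\end{lemma}

\begin{proof}
If $F(v)=0$, both sides equal $v$. Otherwise note that $G_{P*Q}=G_PR$, where $R=\sum_j q_jF^j$ is non-decreasing. By (\ref{bid}),
\begin{equation}\label{gap}
b^e(v,P*Q)-b^e(v,P)=\int_0^v\frac{G_P(u)}{G_P(v)}\left(1-\frac{R(u)}{R(v)}\right)du\ \ge\ 0 .
\end{equation}
If $q_0<1$, the integrand is positive on the non-empty open interval where $0<F(u)<F(v)$.
\end{proof}

For $m=n+k-1$ the lemma gives
\begin{equation}\label{chain}
b^e(\cdot,P^{n,k})\ \le\ b^e(\cdot,P^{m,1})\ \le\ b^e(\cdot,P^{m,k}).
\end{equation}
Indeed, we pass from $P^{n,k}$ to $P^{m,1}$ by adding the $k-1$ independent non-negative terms $K_j-1$, $n\le j<m$, and from $P^{m,1}$ to $P^{m,k}$ by adding the constant $k-1$.

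\subsection{First-Price Auction Bidding Club Protocol}

In the protocol of \cite{LST}, a coordinator who has invited $k$ agents acts as follows, where $m$ is the announced number of registrants.

\begin{enumerate}
\item If all $k$ accept, it registers only a member with the highest report $x$, and bids $b^e(x,P^{m,1})$ for him. If he wins, he pays $b^e(x,P^{m,k})$ in total. The bid goes to the seller and the remainder to the coordinator.
\item If someone declines, it registers everyone who accepted, and bids $b^e(x,P^{m,k})$ for a member who reported $x$.
\end{enumerate}

\begin{theorem}\label{main}
In the model of section \ref{model}, with $b^e$ defined by (\ref{bid}), the following strategies form a Bayes-Nash equilibrium. Every invited agent accepts and reports his valuation. Every singleton with valuation $v$ registers and, on hearing $m$, bids $b^e(v,P^{m,1})$.
\end{theorem}

\begin{proof}
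Fix an agent $i$ of type $(v,k)$, and let all other agents follow the stated strategies. We show that $i$'s strategy is optimal for each value of $n$, even if he is told $n$ in advance. The announcement is then determined by $n$, $k$ and his own choice, so it gives him no further information.

Let $Y$ be the highest valuation among all other agents, including those in $i$'s club. Its distribution function is $G=G_{P^{n,k}}$. Put
\[
b=b^e(\cdot,P^{n,k}),\qquad U=\E[(v-Y)^+].
\]
Abstaining yields $0\le U$. We show that the stated strategy yields $U$ and that every other pure choice, hence every mixture, yields at most $U$.

\emph{Acting as valuation $x$.} Suppose $i$ accepts and reports $x$, or is a singleton and bids $b(x)$. Then $m=n$, and each group bids $b^e(\cdot,P^{n,1})$ evaluated at its highest valuation, with $x$ in place of $v$. Almost surely no rival's valuation $y$ satisfies $F(y)=F(x)$. So by (\ref{mono}), up to a null event, $i$ wins exactly when $Y\le x$, and he then pays $b(x)$. His expected utility is $(v-b(x))G(x)$. By (\ref{key}) this is at most $U$, and it equals $U$ when $x=v$.

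\emph{Bidding alone.} Suppose $i$ is a singleton or has declined, and he registers and bids any amount $p$. Then $m=n+k-1$. A registered rival with valuation $y$ bids $b^e(y,P^{m,1})$ or $b^e(y,P^{m,k})$, which is at least $b(y)$ by (\ref{chain}). Some rival with valuation $Y$ is registered, since no club drops its highest bidder. Hence $i$ wins only if $p\ge b(Y)$.

If $p\ge v$, his utility is at most $0$. If $p<v$, then whenever he wins, (\ref{key}) applied at the realized value of $Y$ gives
\begin{equation}\label{win}
(v-p)\,G(Y)\ \le\ \bigl(v-b(Y)\bigr)G(Y)\ \le\ U .
\end{equation}
Since $G$ is continuous, $G(Y)$ is uniform on $[0,1]$. Therefore $i$ wins with probability at most $U/(v-p)$, and his expected utility is at most $U$.
\end{proof}

\subsection{Is joining strictly better than declining?}

The argument in \cite{LST} also concludes that declining is strictly worse than accepting. This is not needed for theorem \ref{main}, but it follows by keeping the gap in (\ref{gap}). The condition $\gamma(1)<1$ below is a standing assumption of that paper. The condition $F(v)>0$ excludes only agents who win with probability zero.

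\begin{corollary}
Suppose $\gamma(1)<1$. In the equilibrium of theorem \ref{main}, an invited agent with $F(v)>0$ has strictly lower expected utility if he declines, whatever he does afterwards.
\end{corollary}

\begin{proof}
Keep the notation above. Since $U>0$, we need only consider bids $p\in[0,v)$. Let $b'=b^e(\cdot,P^{n+k-1,1})$ and $D=(b'-b)G$. By lemma \ref{compare} and (\ref{gap}), on the set where $F(y)>0$ the function
\[
D(y)=\int_0^yG(u)\bigl(1-R(u)/R(y)\bigr)\,du
\]
is positive and non-decreasing. Choose $z$ with $0<G(z)<U/v$. By (\ref{chain}) the agent wins only if $p\ge b'(Y)$. In that event $(v-p)G(Y)$ is at most $vG(z)$ if $Y\le z$, and at most $U-D(z)$ if $Y>z$. As after (\ref{win}), his expected utility is at most $\max\{vG(z),\,U-D(z)\}<U$.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{The Bid Formula}\label{formula}

In \cite{LST}, $b^e(v,P)$ denotes the symmetric equilibrium bid when the number of bidders has distribution $P$, and the proofs there use it in that sense. Let $b^e(v,j)$ be the bid for exactly $j$ bidders. Conditioning on $N$ in (\ref{bid}) gives
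\[
b^e(v,P)=\sum_{j\ge2}\frac{p_jF(v)^{j-1}}{G_P(v)}\,b^e(v,j),
\]
which is the formula of \cite{HKL} as stated in Proposition 2.3 of \cite{LTBS}. The 2002 text prints the weights $p_j$ instead.

The theorem is false with those weights. Take $F$ uniform on $[0,1]$, $n=2$ and $\gamma(1)=\gamma(2)=\frac12$. A group with highest valuation $y$ would bid $\frac12\cdot\frac y2+\frac12\cdot\frac{2y}3=\frac{7y}{12}$. A singleton with valuation $v$ who bids $\frac{7x}{12}$, with $x\in[0,1]$, would earn
\[
\Bigl(v-\frac{7x}{12}\Bigr)\frac{x+x^2}{2}.
\]
The derivative in $x$ at $x=v$ is $v(3v-2)/24$, so every $v\in(0,1)$ other than $\frac23$ has a profitable deviation. The correction is therefore necessary.

\subsection{The Rule After a Refusal}

The 2002 protocol has a disbanded club bid $b^e(x,P^{m,k})$, where $m$ is the announced number, and we have followed it. The 2002 proof instead has the club bid $b^e(x,P^{n,k})$, where $n=m-k+1$. Our proof of theorem \ref{main} covers both rules, because it uses only that these bids are at least $b^e(x,P^{n,k})$.

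\section{Conclusion}

We have proved the bidding club theorem, with the corrected bid formula, for every continuous valuation distribution and every common distribution of independent group sizes. The protocol gives each agent his expected second-price utility, and inequality (\ref{key}) shows that no report does better. Bidding alone cannot bring a rival's bid below the agent's own price schedule, so the same inequality shows that no independent bid does better either.

\end{document}
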